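# Optimality of Greedy Policy Switching under Max-Min Utility Is Decidable for Three Objectives and Undecidable for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

A portfolio of pre-trained policies can be adapted to a non-linear utility by playing, in each episode, the member that maximises the utility of the running mean of expected returns. Chouaki *et al.* show that, for quasi-concave utilities, this greedy rule never does worse than the best fixed member. We ask how much more can be guaranteed. We consider rational return vectors and utilities that take the minimum of weighted sums over a rational polytope $Q$ of weights, such as max-min and the fair ordered weighted averages.

If $\dim Q\le2$ and ties are broken in a fixed order, the rule is eventually periodic and its limit is computable. For every $Q$ with $\dim Q\ge3$, the rule can simulate any two-counter machine. It is then undecidable whether it converges to the optimum or stays forever within $\varepsilon$ of the best fixed member, even when these two values are at least $1-\varepsilon$ apart. This holds for one-step deterministic problems with bounded rewards and a complete portfolio of bounded size.

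For max-min, optimality of the rule is therefore decidable exactly when there are at most three objectives. This threshold persists when every member is a vertex of the convex coverage set. The undecidability result for $\dim Q\ge3$ also extends to the intra-episode rule of Chouaki *et al.*, on undiscounted deterministic problems with three states.

## 1 Introduction

In multi-objective reinforcement learning (MORL), policies are often trained before the preferences of the user are known [Roijers *et al.*, 2013; Hayes *et al.*, 2022]. A non-linear utility that is revealed later can still be served by switching between these policies. [Chouaki *et al.*] propose two greedy rules for doing so, one acting between episodes and one within an episode. Their Theorem 10 states that the first rule matches the best fixed member of the portfolio whenever the utility is quasi-concave or quasi-convex. They name max-min and ordered weighted averages (OWA) among the intended applications.

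Their abstract calls the rule optimal for such utilities. This cannot mean that it always reaches the best mixture. Under max-min, with returns $(1,0)$, $(0,1)$ and $(0.1,0.1)$, the rule plays the third member forever, while the optimum is $1/2$. Stalling of this kind is familiar from non-smooth optimisation. It leaves room for a better theory, such as a test that recognises the portfolios on which the rule succeeds, a sharper guarantee computed from the portfolio, or a convergence rate for the successful cases.

We determine when such a theory exists, for utilities given by a rational polytope $Q$ of weights and for rational returns. Our contributions are as follows.

- If $\dim Q\le2$, the rule with a fixed tie-breaking order is eventually periodic, and its limit can be computed exactly (Theorem 5).
- If $\dim Q\ge3$, it is undecidable whether the rule reaches the optimum or remains within $\varepsilon$ of the best fixed member (Theorem 7). Every computable guarantee is, on some instance where the rule is optimal, at most $\varepsilon$ better than the known one. There is no computable convergence rate, and the value need not converge (Corollary 9, Proposition 10).
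- For max-min, discarding the policies outside the convex coverage set does not move the threshold of four objectives (Theorem 11).
- If $\dim Q\ge3$, the same undecidability holds for the intra-episode rule in undiscounted problems of growing horizon (Theorem 12).

In all these instances the optimum itself is given by a linear program. Only the behaviour of the greedy rule is unpredictable.

## 2 Background and Related Work

### 2.1 Portfolios and Optimisation Criteria

A multi-objective Markov decision process (MO-MDP) has rewards in $\mathbb R^m$. A portfolio is a finite list of policies, with expected returns $V=(\mathbf v_1,\dots,\mathbf v_K)$. Let $\Delta^{m-1}$ be the simplex of weight vectors. The portfolio is *complete* if, for each $\mathbf w\in\Delta^{m-1}$, one of its members maximises the expected $\mathbf w$-weighted return over all policies. It then covers the convex coverage set (CCS).

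For a utility $u$ and a random return $\mathbf G$, the scalarised expected return (SER) is $u(\mathbb E[\mathbf G])$ and the expected scalarised return (ESR) is $\mathbb E[u(\mathbf G)]$. We write

$$u^{\rm fix}=\max_i u(\mathbf v_i),\qquad u^*=\max_{\mathbf x\in\operatorname{conv}(V)}u(\mathbf x).$$

Every list $V$ is the complete portfolio of a one-step MO-MDP, in which action $i$ ends the episode with the deterministic reward $\mathbf v_i$. Our negative results for SER use only these problems, in which $u^*$ is the optimal SER over all policies.

### 2.2 Polyhedral Utilities

Let $Q\subseteq\Delta^{m-1}$ be a polytope with rational vertices $\mathbf w^1,\dots,\mathbf w^J$, and set

$$u_Q(\mathbf x)=\min_{\mathbf w\in Q}\mathbf w\cdot\mathbf x=\min_j\mathbf w^j\cdot\mathbf x .$$

This function is concave, monotonically increasing and $1$-Lipschitz, so it meets the hypotheses of Theorem 10 of [Chouaki *et al.*]. It is positively homogeneous and satisfies $u_Q(\mathbf x+t\mathbf 1)=u_Q(\mathbf x)+t$. The class contains three standard families.

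- Max-min corresponds to $Q=\Delta^{m-1}$.
- A *fair OWA* [Yager, 1988] applies weights $\omega_1\ge\dots\ge\omega_m\ge0$, summing to one, to the coordinates sorted in increasing order. Here $Q$ is the convex hull of the permutations of $\omega$. It has dimension $m-1$ unless the weights are all equal.
- For the Choquet integral of a convex capacity, $Q$ is the core of the capacity [Schmeidler, 1986].

### 2.3 Counter Machines

A *program* has lines $1,\dots,\ell$ and acts on two counters $c_1,c_2\in\mathbb N$. Each line $q$ has one of two forms.

- A *simple line* increments at most one counter and goes to a line $s(q)$.
- A *test line* inspects one counter. If that counter is positive, it decrements it and goes to $s(q)$. Otherwise it goes to $s'(q)$.

On input $y$, the program starts at line 1 with counters $(y,0)$. It *halts* if it reaches a designated halting line, which is a simple line that changes nothing and goes to itself.

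**Fact** [Minsky, 1967, Chapter 14]**.** *There is a program $\mathcal U$ such that the set of inputs on which $\mathcal U$ halts is recursively enumerable but undecidable.*

### 2.4 Related Work

**Mixtures and greedy rules.** Mixtures of policies in MORL go back to [Vamplew *et al.*, 2009]. Theorem 8 of [Chouaki *et al.*] approximates the best mixture by a precomputed schedule, with error $O(1/n)$ after $n$ episodes. Greedy convex combinations converge for smooth concave objectives [Jones, 1992; Zhang, 2003], whereas the related Frank–Wolfe method can fail without smoothness [Nesterov, 2018]. Greedy rules for Nash welfare in repeated decisions are studied by [Freeman *et al.*, 2017].

**Undecidable dynamics.** Reduction from counter machines is a standard technique. Our zero tests borrow from FRACTRAN [Conway, 1987] the idea of taking the preferred move among those that keep all counters non-negative. The closest results that we know concern the stability of priority scheduling [Gamarnik, 2002; Gamarnik and Katz, 2009]. Piecewise affine maps [Koiran *et al.*, 1994] and replicator dynamics [Andrade *et al.*, 2022] are also Turing complete. Reachability for systems with piecewise constant derivatives is decidable in dimension two and undecidable in dimension three [Asarin *et al.*, 1995].

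In the constructions for scheduling and for piecewise systems, the designer chooses the priorities or the regions on which each move applies. Here the utility is fixed, every move is always available, and all the control must come from maximising one concave function. We know of no earlier undecidability result for this rule.

**Algorithms harder than their problems.** The simplex method and policy iteration can be hard to predict, although they solve linear programs [Disser and Skutella, 2015; Fearnley and Savani, 2015]. Our results are in the same spirit, with undecidability in place of NP- or PSPACE-hardness.

## 3 Greedy Switching Rules

We recall the two rules of [Chouaki *et al.*], their Definitions 9 and 15. Since our utilities are homogeneous, the first can be written with sums in place of means.

**Definition 1** (SER greedy rule)**.** *Let $\mathbf S_0=\mathbf 0$. In episode $n\ge1$, the rule plays a member*

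$$i_n\in\arg\max_i\,u(\mathbf S_{n-1}+\mathbf v_i)$$

*and sets $\mathbf S_n=\mathbf S_{n-1}+\mathbf v_{i_n}$. Its value after $n$ episodes is $U_n=u(\mathbf S_n/n)$. The rule is* asymptotically optimal *on $V$ if $U_n\to u^*$.*

In this notation, the known guarantee is $u^{\rm fix}\le U_n\le u^*$ for all $n$.

**Definition 2** (ESR rule)**.** *At each step of an episode, the rule evaluates each member by the expected utility of the total return obtained if that member is followed until the episode ends. It takes the action of a best member.*

**Assumption 3.** *The utility is $u=u_Q$ for a fixed rational polytope $Q$. An* instance *is a list $V$ of rational vectors. The SER rule breaks ties in favour of the smallest index.*

Our negative results use instances on which much is at stake and tie-breaking plays no part.

**Definition 4** (Separated instance)**.** *An instance is* $\varepsilon$-separated *if $0\le u^{\rm fix}\le\varepsilon$, if $1\le u^*\le1+\varepsilon$, and if the SER greedy rule never meets a tie.*

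## 4 Limits of Inter-Episode Switching under SER

We first treat weight polytopes of dimension at most two. We then show that one more dimension allows arbitrary computation. Finally, we consider portfolios that have no redundant member.

### 4.1 Dimension at Most Two

**Theorem 5** (Eventual periodicity)**.** *If $\dim Q\le2$, then on every instance the sequence $(i_n)$ is eventually periodic. A pre-period, a period and the rational number $\lim_nU_n$ can be computed from $V$.*

The vector $\mathbf S_n$ may drift arbitrarily far from the diagonal, so finiteness alone does not give periodicity. The main point is that the pair of weights that guides the rule eventually changes no more.

The proof is in Appendix A.1.

### 4.2 Dimension at Least Three

**Lemma 6** (Simulation)**.** *Let $\dim Q\ge3$. Take a program with $\ell$ lines, an input $y$, numbers $R_1,\dots,R_\ell\in\mathbb N$ and a rational $\varepsilon\in(0,1)$. From these one can compute an $\varepsilon$-separated instance with at most $3\ell+4$ members, two of them called $A$ and $B$, with the following properties.*

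1. *After one opening episode, the run splits into blocks, one for each line executed by the program. A block for line $q$ consists of $R_q$ consecutive pairs $A,B$ and of $\ell+3-q$ episodes with other members.*
2. *If $B$ is played $b_n$ times in the first $n$ episodes, then $2b_n/n\le U_n\le2b_n/n+\varepsilon$.*
3. *The entries of the vectors are bounded by a constant that depends only on $Q$. For max-min they lie in $(0,3)$.*

*One can also compute a* locked *variant. It has the same properties, except that in the first block with $R_q>0$ the rule starts to alternate $A$ and $B$ forever. In this variant $u((\mathbf v_A+\mathbf v_B)/2)=u^*$.*

One direction in reward space stores the current line, and two others store the counters. Along the first direction each member acts as an interval: the rule picks the interval that contains the current position and translates its midpoint to zero. The members $A$ and $B$ are poor alone and good together, and the program decides when they are used.

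The proof is in Appendix A.2.

**Theorem 7** (Undecidability with a gap)**.** *There is an absolute constant $K_0$ with the following property. Let $\dim Q\ge3$ and let $\varepsilon\in(0,1)$ be rational. From $y\in\mathbb N$ one can compute $\varepsilon$-separated instances $V_y$ and $V'_y$, each with at most $K_0$ members and with entries bounded as in Lemma 6, on which the SER greedy rule behaves as follows.*

| | *$\mathcal U$ halts on $y$* | *$\mathcal U$ does not halt on $y$* |
|---|---|---|
| $V_y$ | $U_n\to u^*$ | $U_n\le\varepsilon$ *for all* $n$ |
| $V'_y$ | $\limsup U_n\le\varepsilon$ | $\liminf U_n\ge1-\varepsilon$ |

The value always lies between $u^{\rm fix}$ and $u^*$. The theorem says that no algorithm can tell one end of this range from the other. Together with Theorem 5, it classifies all the utilities of Section 2.2.

**Corollary 8** (Threshold)**.** *Asymptotic optimality of the SER greedy rule is decidable if and only if $\dim Q\le2$. For max-min, and for every fair OWA with rational weights that are not all equal, it is decidable if and only if $m\le3$.*

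**Corollary 9** (No computable improvement)**.** *Let $\dim Q\ge3$ and let $\varepsilon\in(0,1/2)$ be rational.*

1. *Let $\varphi$ be a computable rational-valued function with $\varphi(V)\le\liminf U_n$ on every instance. On some $\varepsilon$-separated instance, the rule is asymptotically optimal and yet $\varphi(V)\le u^{\rm fix}+\varepsilon$.*
2. *No computable function of $V$ bounds the first $n$ with $U_n\ge1/2$ on all $\varepsilon$-separated instances where the rule is asymptotically optimal.*
3. *No recursively enumerable set contains all $\varepsilon$-separated instances with $\liminf U_n\ge1-\varepsilon$ and none with $\limsup U_n\le\varepsilon$.*

The first item limits every computable strengthening of Theorem 10 of [Chouaki *et al.*]. The second contrasts with their precomputed schedule, whose error on $V_y$ is $O(1/n)$ with a constant independent of $y$. The third says that good performance does not always have a checkable certificate.

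The proofs of Theorem 7 and of both corollaries are in Appendix A.3.

**Proposition 10** (Oscillation)**.** *If $\dim Q\ge3$, then for every rational $\varepsilon\in(0,1)$ there is an $\varepsilon$-separated instance with $\liminf U_n\le\varepsilon$ and $\limsup U_n\ge1-\varepsilon$.*

The rule can thus approach the optimum infinitely often and lose almost all of its gain each time.

The proof is in Appendix A.4.

### 4.3 Portfolios Without Redundant Members

The portfolios above are complete, but some of their members lie outside the CCS. One might hope that pruning restores predictability. Call an instance *irredundant* if each member is the unique maximiser of some weighted sum with strictly positive weights. No member can then be removed without losing completeness.

**Theorem 11** (Irredundant portfolios)**.** *Let $u$ be the max-min utility.*

1. *For $m\ge5$, Theorem 7 holds with irredundant instances whose entries lie in $(0,4]$.*
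2. *For $m=4$, asymptotic optimality is undecidable on irredundant instances with positive entries on which no tie occurs.*

The threshold for max-min therefore stays at four objectives. The second item claims neither a constant gap nor a bounded number of members.

The proof is in Appendix A.5.

## 5 Limits of Intra-Episode Switching under ESR

The ESR rule looks ahead to the end of the episode and knows the return distribution of every member. It is guaranteed to match the best fixed member [Chouaki *et al.*, Corollary 17]. This extra information does not make it predictable.

**Theorem 12** (Transfer to the ESR rule)**.** *Let $\dim Q\ge3$ and let $V$ be an instance produced by Lemma 6, with $K$ members. One can compute an undiscounted deterministic MO-MDP with three states, and a portfolio of $2K+2$ deterministic stationary policies, such that for every horizon $T$:*

1. *the portfolio is complete, and each member has ESR at most $\varepsilon T$;*
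2. *the optimal ESR is $Tu^*-O(1)$, and some intra-episode switching policy achieves $Tu^*-O(1)$;*
3. *the ESR rule obtains exactly $TU_T$, however it breaks ties.*

Theorem 7 and Proposition 10 therefore hold for the ESR per step as $T\to\infty$. In particular, it is undecidable whether the ESR rule is asymptotically optimal or gains at most $\varepsilon T$ over the best fixed member. The portfolio used here contains members outside the CCS.

The proof is in Appendix A.6.

## 6 Conclusion and Future Work

For polyhedral utilities and rational returns, the dimension of the weight polytope decides whether the long-run value of greedy inter-episode switching can be predicted. Up to dimension two it can be computed exactly. From dimension three on, every computable guarantee falls back to that of the best fixed member, up to $\varepsilon$, on some instance where the rule is optimal. A user who needs a certified value should solve the linear program and follow the resulting schedule.

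Three questions remain. Our reductions use exact rational data, and we do not know what happens when the returns are randomly perturbed. We have not determined the complexity of computing the limit in Theorem 5. Finally, the ESR rule can use the state of the MO-MDP as memory, so its threshold may be lower than that of the SER rule.

## A Proofs

The choices of the SER rule do not change if all members are multiplied by the same positive number, or shifted by the same multiple of $\mathbf 1$. We use this throughout.

### A.1 Proof of Theorem 5

**Slacks.** After shifting and scaling, all numbers $a_{ij}=\mathbf w^j\cdot\mathbf v_i$ are integers in $[0,H]$ for some $H\ge1$. Define the slacks $z_j(n)=\mathbf w^j\cdot\mathbf S_n-u(\mathbf S_n)$. They are non-negative integers, at least one of them is zero, and

$$u(\mathbf S_n+\mathbf v_i)-u(\mathbf S_n)=\min_j\,\bigl(z_j(n)+a_{ij}\bigr)\in[0,H].$$

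So $z(n)$ determines the next choice and $z(n+1)$, and each slack changes by at most $H$ per episode. Call vertex $j$ *active* at time $n$ if $z_j(n)\le H$. Only active vertices can attain the minimum above.

If some slack vector occurs twice, the run is eventually periodic. Suppose that none does. Since $\dim Q\le2$, any three distinct vertices affinely span $Q$, so their slacks determine all the others. Only finitely many slack vectors therefore have three entries at most $3H$. We discard an initial segment of the run, after which

$$\text{at most two slacks are at most }3H\text{ at any time.}\tag{1}$$

Call a time *single* or *double* according to its number of active vertices.

**Single times.** Let $a_j^*=\max_ia_{ij}$, and let $\mathbf v^{(j)}$ be the first member that attains it. If $j$ is the only active vertex, the rule plays $\mathbf v^{(j)}$. The slack $z_j$ stays zero, and each $z_k$ changes by $\mathbf w^k\cdot\mathbf v^{(j)}-a_j^*$. Consecutive single times thus have the same active vertex and the same choice. If all late times are single, the run is eventually constant. Assume now that there are infinitely many double times.

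**Double times.** Let $n<n'$ be successive double times, with active pair $\{j,k\}$ at time $n$. By (1), every other slack exceeds $2H$ at time $n+1$, while $z_j(n+1),z_k(n+1)\le2H$. If $n'=n+1$, the active pair is unchanged.

Otherwise the times $n+1,\dots,n'-1$ are single, and their active vertex belongs to the pair, say $j$. On $[n+1,n']$ we have $z_j=0$, and every slack is an affine function of time. There are two cases.

- The pair at time $n'$ is $\{j,k\}$. Then $z_k\le2H$ on the whole interval.
- The pair at time $n'$ is $\{j,l\}$ with $l\ne k$. By (1), $z_k(n')>3H$. So $z_k$ has increased and $z_l$ has decreased, which gives
$$a_k^*\ \ge\ \mathbf w^k\cdot\mathbf v^{(j)}\ >\ a_j^*\ >\ \mathbf w^l\cdot\mathbf v^{(j)}.\tag{2}$$
We call this a *change* with pivot $j$.

The next change, if there is one, starts from $\{j,l\}$. Its pivot cannot be $j$, because dropping $l$ would require $\mathbf w^l\cdot\mathbf v^{(j)}>a_j^*$. Hence its pivot is $l$ and it drops $j$, and (2) for that change gives $a_j^*>a_l^*$. The values $a^*$ of successive pivots strictly decrease, so there are finitely many changes.

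After the last change, a fixed pair $\{j,k\}$ has slacks at most $2H$ at all times. By (1), no other vertex is active. The pair $(z_j,z_k)$ then determines the next choice and its own next value, and it ranges over a finite set. The run is eventually periodic.

**Computation.** Enumerate the pairs $(n_0,r)$. For each, run $n_0+r$ episodes and put $\mathbf D=\mathbf S_{n_0+r}-\mathbf S_{n_0}$. The last $r$ choices repeat forever exactly when, for all $n_0\le n<n_0+r$, all $i$ and all $t\in\mathbb N$,

$$u(\mathbf S_n+t\mathbf D+\mathbf v_{i_{n+1}})\ \ge\ u(\mathbf S_n+t\mathbf D+\mathbf v_i),$$

with strict inequality for $i<i_{n+1}$. Both sides are minima of finitely many rational affine functions of $t$, so the condition is decidable. Some pair passes the test, and then $\lim U_n=u(\mathbf D)/r$. ∎

### A.2 Proof of Lemma 6

**Step 1: directions.** Number the vertices so that $[\mathbf w^1,\mathbf w^2]$ is an edge of $Q$. Since $\dim Q\ge3$, this edge lies in two distinct facets $F_1$ and $F_2$. Because $\mathbf w\cdot\mathbf 1=1$ on $Q$, every face is the zero set in $Q$ of a rational linear form that is non-negative on $Q$. Let $\mathbf f_0,\mathbf f_1,\mathbf f_2$ be such forms for the edge, for $F_1$ and for $F_2$. All three vanish on $\mathbf w^1$ and $\mathbf w^2$.

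Neither facet contains the other. After rescaling we may therefore assume that:

- $\mathbf w^j\cdot\mathbf f_0\ge1$ for all $j\ge3$;
- for $k=1,2$, some vertex $\mathbf w^{j_k}$ satisfies $\mathbf w^{j_k}\cdot\mathbf f_k=1$ and $\mathbf w^{j_k}\cdot\mathbf f_{3-k}=0$.

The vectors $\mathbf w^1,\mathbf w^2$ are linearly independent, so there is a rational $\mathbf g$ with $\mathbf w^1\cdot\mathbf g=1$ and $\mathbf w^2\cdot\mathbf g=-1$. Subtracting a large multiple of $\mathbf f_0$, we also obtain $\mathbf w^j\cdot\mathbf g\le1$ for all $j$. For max-min we take $\mathbf g=(1,-1,0,\dots,0)$ and $\mathbf f_0=(0,0,1,\dots,1)$, and we let $\mathbf f_1,\mathbf f_2$ be the third and fourth unit vectors.

Give line $q$ the code $\kappa(q)=q+\ell R_q$, and set

$$N=1+\max_q\kappa(q),\qquad p_0=0,\qquad p_j=3p_{j-1}+4N,\qquad P=p_{\ell+1},\qquad D=P+N.$$

Note that $N\ge\ell+1$. With $G=\max_j|\mathbf w^j\cdot\mathbf g|$, put

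$$\Lambda=GD,\qquad \Gamma=(G+1)D+\Lambda\max_j\mathbf w^j\cdot\mathbf f_0+1,$$

and define, for $c\in\mathbb Z^2$,

$$\mathbf x(h,d,c)=h\mathbf 1+d\,\mathbf g+\Lambda\mathbf f_0+\Gamma(c_1\mathbf f_1+c_2\mathbf f_2).$$

The weights $\mathbf w^1$ and $\mathbf w^2$ give this vector the values $h+d$ and $h-d$. We call $d$ its *position*. We claim that

$$u(\mathbf x(h,d,c))=h-|d|\qquad\text{if }c\ge0\text{ and }d\le D,\tag{3}$$

$$u(\mathbf x(h,d,c))\le h-|d|-1\qquad\text{if some }c_k=-1\text{ and }|d|\le D.\tag{4}$$

For (3), take $j\ge3$. If $d\le0$, then $d\,\mathbf w^j\cdot\mathbf g\ge d$. If $0<d\le D$, then $d\,\mathbf w^j\cdot\mathbf g+\Lambda\,\mathbf w^j\cdot\mathbf f_0\ge0$. In both cases $\mathbf w^j\cdot\mathbf x\ge h-|d|$. For (4), the choice of $\Gamma$ gives $\mathbf w^{j_k}\cdot\mathbf x\le h-D-1$.

**Step 2: members as intervals.** Let $I=(\alpha,\beta)$ be an open interval with midpoint $\mu$ and half-length $\rho$, and let $\mathbf e$ be a linear combination of $\mathbf f_0,\mathbf f_1,\mathbf f_2$. We associate with them the member

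$$\mathbf v=\rho\mathbf 1-\mu\,\mathbf g+\mathbf e .$$

Then $\mathbf w^1\cdot\mathbf v=-\alpha$ and $\mathbf w^2\cdot\mathbf v=\beta$, and playing $\mathbf v$ moves the position from $d$ to $d-\mu$. If $\mathbf w^1\cdot\mathbf S=h+d$ and $\mathbf w^2\cdot\mathbf S=h-d$, then

$$u(\mathbf S+\mathbf v)\ \le\ h+\min(d-\alpha,\ \beta-d).\tag{5}$$

Equality holds when $\mathbf S+\mathbf v$ has the form covered by (3). So a member whose interval misses $d$ scores at most $h$. A member whose interval contains $d$ scores more than $h$, provided that (3) applies to the result.

**Step 3: the portfolio.** Let $\eta=\ell$ in the ordinary variant and $\eta=0$ in the locked one. Let $M\ge4D$ be a rational number to be fixed in Step 5, and put $\mu_A=P+\ell+\frac12+M$. Each interval is specified by one endpoint and its midpoint.

| Member | Endpoint | Midpoint | $\mathbf e$ |
|---|---|---|---|
| $B$ | right: $-2D$ | $\eta-\mu_A$ | $\mathbf 0$ |
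| Return | right: $-\frac12$ | $-D$ | $\mathbf 0$ |
| Start | left: $-\frac12$ | $N-\kappa(1)$ | $\Lambda\mathbf f_0+\Gamma y\,\mathbf f_1$ |
| Skip$_j$, $2\le j\le\ell+1$ | right: $p_j+j-\frac12$ | $p_j-p_{j-1}$ | $\mathbf 0$ |
| Exec$_j$, $1\le j\le\ell$ | left: $p_j+j-\frac12$ | $p_j+j+N-\kappa(s(j))$ | $\mathbf e_j$ |
| Zero$_j$, for test lines $j$ | left: $p_j+j-\frac14$ | $p_j+j+N-\kappa(s'(j))$ | $\mathbf 0$ |
| $A$ | left: $P+\ell+\frac12$ | $\mu_A$ | $\mathbf 0$ |

Here $\mathbf e_j=\Gamma\mathbf f_k$ if line $j$ increments $c_k$, $\mathbf e_j=-\Gamma\mathbf f_k$ if it tests $c_k$, and $\mathbf e_j=\mathbf 0$ otherwise. There are at most $3\ell+4$ members.

The intervals are pairwise disjoint, except for Exec$_j$ and Zero$_j$ with the same $j$. From left to right they are

$$B,\ \text{Return},\ \text{Start},\ \text{Exec}_1,\ \text{Skip}_2,\ \text{Exec}_2,\ \dots,\ \text{Exec}_\ell,\ \text{Skip}_{\ell+1},\ A .$$

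Indeed, Return is $(-2D+\frac12,-\frac12)$, and Start ends before $2N<p_1$. Both Exec$_j$ and Zero$_j$ end before $p_j+j+2N$. Skip$_{j+1}$ begins at $p_j+4N-j-\frac12$, which is larger because $N\ge j+1$. The remaining comparisons can be read from the table.

The half-length of $A$ is $M$. That of $B$ is $\rho_B=\mu_A-\eta-2D$, and $2D\le\rho_B\le M$.

**Step 4: the run.** Every move described below ends at a vector $\mathbf x(h,d,c)$ with $c\ge0$ and $d\le D$. By Step 2, the move is the unique greedy choice whenever its interval is the only one that contains the current position.

At $\mathbf S_0=\mathbf 0$ we have $h=d=0$, and the rule plays Start. This leads to position $\kappa(1)-N$ with $c=(y,0)$. Suppose inductively that the position is $\kappa(q)-N$, and that $q$ and $c$ are the current line and counters of the program.

1. The position lies in $[1-N,-1]$. The rule plays Return and reaches $P+q+\ell R_q$.
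2. Suppose the position is $d=P+q+\ell r$ with $1\le r\le R_q$. It lies in the interval of $A$, which moves it to $d-\mu_A<0$. This point is at distance $|d-\eta|\le D<\rho_B$ from the midpoint of $B$. So $B$ is played next, and the position becomes $d-\eta$. In the ordinary variant, $R_q$ such pairs lead to $P+q$. In the locked variant, if $R_q>0$, the pair repeats forever.
3. For $j>q$, the position $p_j+q$ lies in the interval of Skip$_j$, which moves it to $p_{j-1}+q$. After $\ell+1-q$ such moves the position is $p_q+q$.
4. If line $q$ is simple, the rule plays Exec$_q$. If it tests $c_k$, then Zero$_q$ scores $h+\frac14$. When $c_k>0$, Exec$_q$ scores $h+\frac12$ by (3). When $c_k=0$, it scores at most $h-\frac12$ by (4). In every case the rule updates the counters as the program does, and moves to $\kappa(q')-N$, where $q'$ is the next line.

This completes the induction. It proves property 1 and shows that no tie occurs.

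**Step 5: the values.** The members other than $A$ and $B$ do not depend on $M$. Neither do $\mathbf v_A-M(\mathbf 1-\mathbf g)$ and $\mathbf v_B-M(\mathbf 1+\mathbf g)$. Let $E$ be an integer larger than the absolute values of all entries of these vectors, and take $M=\max(4D,2E/\varepsilon)$. The final instance consists of the vectors $\tilde{\mathbf v}=(\mathbf v+E\mathbf 1)/M$. They satisfy

$$\tilde{\mathbf v}_A\in\mathbf 1-\mathbf g+(0,\varepsilon)^m,\qquad\tilde{\mathbf v}_B\in\mathbf 1+\mathbf g+(0,\varepsilon)^m,\qquad\tilde{\mathbf v}\in(0,\varepsilon)^m\ \text{ for the other members}.\tag{6}$$

This gives property 3. Since $u(\mathbf 1-\mathbf g)=0$ and $u(\mathbf 1+\mathbf g)\le0$, it also gives $0\le u^{\rm fix}\le\varepsilon$. Averaging $A$ and $B$ shows that $u^*\ge1$, and the weight $(\mathbf w^1+\mathbf w^2)/2$ shows that $u^*\le1+\varepsilon$. The instance is therefore $\varepsilon$-separated.

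In $n$ episodes, $A$ is played $b_n$ or $b_n+1$ times. By (6), $\mathbf S_n$ differs from $2b_n\mathbf 1$, or from $2b_n\mathbf 1+(\mathbf 1-\mathbf g)$, by a vector in $[0,n\varepsilon]^m$. Both of these vectors have utility $2b_n$. This proves property 2.

Finally, consider the locked variant before normalisation. There $(\mathbf v_A+\mathbf v_B)/2=u_0\mathbf 1$, with $u_0=(M+\rho_B)/2$. Choose $\mathbf w\in[\mathbf w^1,\mathbf w^2]$ with $\mathbf w\cdot\mathbf g=(M-\rho_B)/(2\mu_A)$, which is possible because this number lies in $[0,\frac12]$. Then $\mathbf w\cdot\mathbf v_A=\mathbf w\cdot\mathbf v_B=u_0$. Every other member satisfies $\mathbf w\cdot\mathbf v\le E\le M/2\le u_0$. Hence $u\le u_0$ on the convex hull of the members, and the average of $A$ and $B$ is optimal. ∎

### A.3 Proofs of Theorem 7 and Corollaries 8 and 9

**Theorem 7.** Let $\mathcal U$ have $\ell$ lines, and put $K_0=3\ell+4$.

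For $V_y$, use the locked variant of Lemma 6, with $R_q=1$ on the halting line and $R_q=0$ elsewhere. If $\mathcal U$ halts, the rule eventually alternates $A$ and $B$, so $U_n\to u^*$. Otherwise $b_n=0$, and so $U_n\le\varepsilon$, for all $n$.

For $V'_y$, use the ordinary variant, with $R_q=0$ on the halting line and $R_q=R:=\lceil(\ell+2)/\varepsilon\rceil$ elsewhere. If $\mathcal U$ halts, then $b_n$ is bounded and $\limsup U_n\le\varepsilon$. Otherwise

$$\liminf U_n\ \ge\ \frac{2R}{2R+\ell+2}\ \ge\ 1-\varepsilon .\qquad∎$$

**Corollary 8.** If $\dim Q\le2$, compute the limit by Theorem 5 and compare it with $u^*$, which is the value of a rational linear program. If $\dim Q\ge3$, the rule is asymptotically optimal on $V_y$ exactly when $\mathcal U$ halts on $y$. For the utilities named in the statement, $\dim Q=m-1$. ∎

**Corollary 9.** If item 1 failed, $\mathcal U$ would halt on $y$ exactly when $\varphi(V_y)>\varepsilon$. If item 2 failed, we could decide halting by running the rule on $V_y$ up to the bound and checking whether $U_n$ reaches $1/2$. If item 3 failed, the instances $V'_y$ would show that the non-halting inputs are recursively enumerable. Each conclusion contradicts the Fact of Section 2.3. ∎

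### A.4 Proof of Proposition 10

Put $\xi=\varepsilon/2$, fix an integer $k\ge1+32/\xi^2$, and let $\ell=2k+2$. Line 1 tests $c_1$, and goes to line 2 after a decrement and to line $k+2$ otherwise. Lines $2,\dots,k+1$ each increment $c_2$ and go to the next line, except that the last returns to line 1. Lines $k+2,\dots,2k+2$ do the same with the counters exchanged, and their test goes to line 1 on zero.

On input 1, the execution consists of phases $t=0,1,2,\dots$, which alternate between the two halves of the program. Phase $t$ executes $L_t=(k+1)k^t+1$ lines, and $\sum_{s<t}L_s\le2L_t/(k-1)$.

Apply the ordinary variant of Lemma 6 with accuracy $\xi$. Take $R_q=0$ on the first half and $R_q=\lceil\ell/\xi\rceil$ on the second. Every block lasts between $\ell/2$ and $4\ell/\xi$ episodes. The phases before phase $t$ thus last at most $16/(\xi(k-1))\le\xi/2$ times as long as phase $t$. For large $t$, phase $t$ therefore accounts for at least a fraction $1-\xi$ of all episodes played by its end.

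Even phases never use $A$ or $B$. Odd phases use them in at least a fraction $1-\xi$ of their episodes. By property 2, $U_n\le2\xi$ at the end of each late even phase, and $U_n\ge(1-\xi)^2\ge1-2\xi$ at the end of each late odd phase. ∎

### A.5 Proof of Theorem 11

**Item 1.** Take the max-min instances of Theorem 7 for $m-1\ge4$ objectives. Their members are distinct and have entries in $(0,3)$. Put $\theta=1/(9(m-1))$, and append to each member $\mathbf v$ the coordinate $4-\theta\|\mathbf v\|^2\in[3,4]$.

This coordinate is the largest one in every member. It therefore changes neither the run nor $U_n$, $u^{\rm fix}$ or $u^*$. The positive weight vector $(2\theta\mathbf v,1)$ gives the extension of $\mathbf v'$ the value $4+\theta\|\mathbf v\|^2-\theta\|\mathbf v-\mathbf v'\|^2$. This is maximised only at $\mathbf v'=\mathbf v$.

**Item 2.** No coordinate is spare, so we use a second simulation. All its members lie close to one hyperplane, which we then bend.

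Given $y$, prefix $\mathcal U$ with $y$ increments, so that the counters start at zero. By inserting two consecutive jump lines for each test, arrange that $s'(q)=s(q)-1$ on every test line. Number the lines so that line 1 is the initial line and line $\ell\ge2$ is the halting line.

*The members.* Choose $p_0,\dots,p_{\ell-1}\in\mathbb Z+\frac12$ and $p_\ell\in\ell\mathbb Z$ such that $p_0\ge10\ell$ and, for $1\le j\le\ell$,

$$p_j\ge10p_{j-1},\qquad t_j:=p_{j-1}+j-\tfrac32\quad\text{satisfies}\quad -t_j\equiv s(j)-1\pmod\ell .$$

Each member is described by a triple $z=(\delta,e_1,e_2)$.

| Member | $\delta$ | $(e_1,e_2)$ |
|---|---|---|
| Drift | $\ell$ | $(0,0)$ |
| Return | $-(2p_\ell+\ell+1)$ | $(1,1)$ |
| Skip$_j$, $2\le j\le\ell$ | $p_j-p_{j-1}$ | $(0,0)$ if $j<\ell$; $(-1,-1)$ if $j=\ell$ |
| Exec$_j$, $1\le j\le\ell$ | $p_j+j+t_j$ | the increment or decrement of line $j$ if $j<\ell$; $(-1,-1)$ if $j=\ell$ |
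| Zero$_j$, for test lines $j$ | $p_j+j+t_j+1$ | $(0,0)$ |

Let $Z$ be this set of distinct triples and let $\Gamma=2p_\ell$. The return vector of $z$ is

$$\mathbf v(z)=\phi(z)\mathbf 1+(-\delta,\ \delta,\ \Gamma e_1,\ \Gamma e_2).$$

The heights $\phi(z)$ will be chosen below and will differ by less than $\frac12$.

*The run.* Write the current sum as $h\mathbf 1+(d,-d,\Gamma c_1,\Gamma c_2)$. Playing $z$ moves $d$ to $d-\delta$ and adds $(e_1,e_2)$ to $c$. Its score is at most $h+\phi(z)-|d-\delta|$, with equality if the new counters are non-negative. If a counter becomes negative, the score is at most $h+\phi(z)-\Gamma$.

All positions and all values of $\delta$ lie in $\frac12\mathbb Z$, and every move below ends with $|d|\le p_\ell+\ell<\Gamma-1$. So the rule plays the member whose $\delta$ is nearest to $d$, among those that keep the counters non-negative. We check that this member is always unique.

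Line $q$ is represented by an integer position $d\in[-p_\ell,0]$ with $d\equiv q-1\pmod\ell$. The initial position $0$ represents line 1.

1. At a non-positive position, the nearest member is Drift or Return. The midpoint of their values of $\delta$ is $-p_\ell-\frac12$. Drift is thus played until $d=-p_\ell-\ell+q-1$. Return then leads to $p_\ell+q$.
2. Consider a position $p_j+q$ with $q\le j$. The members with index $i$ have $\delta\in[0.9p_i,1.2p_i]$. Hence the members with other indices, as well as Drift and Return, are at distance more than $p_j/2$. Skip$_j$, Exec$_j$ and Zero$_j$, where present, are much closer, at the respective distances
$$p_{j-1}+q,\qquad p_{j-1}+2j-q-\tfrac32,\qquad p_{j-1}+2j-q-\tfrac12 .$$
3. If $q<j$, Skip$_j$ is nearest and leads to $p_{j-1}+q$. If $q=j$, Exec$_j$ is nearest, followed by Zero$_j$. The rule plays Exec$_j$ unless it would decrement a zero counter, in which case it plays Zero$_j$. The new position is $-t_j$ or $-t_j-1$, which represents $s(j)$ or $s(j)-1$ respectively.

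The amount $(1,1)$ added by Return is removed in the next episode, by Skip$_\ell$ or Exec$_\ell$. So the rule simulates the program without ties, using a bounded number of episodes per line. If the program halts, then eventually only Drift, Return and Exec$_\ell$ are played, and $d$ and $c$ stay bounded. If it does not halt, Skip$_\ell$ is played once for every line executed.

*The heights.* Let $\triangle$ be the convex hull of the triples of Drift, Return and Exec$_\ell$. It lies in the plane $e_1=e_2$. Its section at $e_1=e_2=0$ is a segment from a negative value of $\delta$ to $\delta=\ell$. So $\triangle$ is a non-degenerate triangle that contains the origin.

No other point of $Z$ lies in $\triangle$. Such a point has $e_1\ne e_2$, or has $e_1=e_2=0$ and $\delta>\ell$, or is Skip$_\ell$. The last case is excluded because Exec$_\ell$ is the only point of $\triangle$ with $e_1=-1$.

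Let $o$ be the circumcentre of $\triangle$, and define

$$\psi(z)=-\operatorname{dist}(z,\triangle)^2-\zeta\|z-o\|^2 .$$

For rational $\zeta>0$, this function is strictly concave and differentiable. Its values and gradients at rational points are rational and computable. It takes a common value $\psi^*$ at the three vertices. We choose $\zeta$ small enough that $\psi<\psi^*$ on the rest of $Z$.

Choose a positive integer $\chi$ larger than $|\partial\psi/\partial e_k|$ at all points of $Z$, for $k=1,2$, and set

$$\phi(z)=\phi_0+\lambda\bigl(\psi(z)-\chi(e_1+e_2)\bigr).$$

The rational $\lambda>0$ is taken small enough that the heights differ by less than $\frac12$ and that the weights constructed below are strictly positive. The integer $\phi_0$ is taken large enough that all entries are positive.

For any $\mathbf w$ whose coordinates sum to one,

$$\mathbf w\cdot\mathbf v(z)=\phi(z)-(w_1-w_2)\delta+\Gamma(w_3e_1+w_4e_2).\tag{7}$$

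Given $z_0\in Z$, choose $\mathbf w$ with

$$w_1-w_2=\partial_\delta\phi(z_0),\qquad\Gamma w_3=-\partial_{e_1}\phi(z_0),\qquad\Gamma w_4=-\partial_{e_2}\phi(z_0).$$

Then $w_3,w_4>0$ by the choice of $\chi$, and $w_1,w_2$ tend to $\frac12$ as $\lambda\to0$. The right side of (7) is strictly concave in $z$ and stationary at $z_0$. So $z_0$ is its unique maximiser, and the instance is irredundant.

*Optimality.* Let $\bar{\mathbf w}\in\Delta^3$ have $\bar w_1=\bar w_2$ and $\bar w_3=\bar w_4=\lambda\chi/\Gamma$. By (7),

$$\bar{\mathbf w}\cdot\mathbf v(z)=\phi_0+\lambda\psi(z)\ \le\ u_0:=\phi_0+\lambda\psi^*\qquad(z\in Z),$$

with equality exactly at the vertices of $\triangle$. Since $\triangle$ contains the origin, some mixture of these three members is a multiple of $\mathbf 1$, and it must equal $u_0\mathbf 1$. Hence $u^*=u_0$.

If the program halts, $\mathbf S_n$ stays at bounded distance from the diagonal. Then $u(\mathbf S_n)=\bar{\mathbf w}\cdot\mathbf S_n+O(1)=nu_0+O(1)$, and the rule is asymptotically optimal. If it does not halt, Skip$_\ell$ is played with frequency bounded away from zero, so

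$$\limsup U_n\ \le\ \limsup\,\bar{\mathbf w}\cdot\mathbf S_n/n\ <\ u_0 .\qquad∎$$

### A.6 Proof of Theorem 12

The MO-MDP has states $s_0,s_1,\bot$ and starts in $s_0$. In $s_0$ and $s_1$, action $i$ gives the reward $\tilde{\mathbf v}_i$ of Appendix A.2 and moves to the other of these two states. A further action, *stop*, moves to the absorbing state $\bot$. Stopping, and every step spent in $\bot$, gives the reward $(E/M)\mathbf 1\in(0,\varepsilon)^m$.

For each $i$ and each $\sigma\in\{0,1\}$, the portfolio contains the policy $\pi_{i,\sigma}$ that plays $i$ in $s_\sigma$ and stops in $s_{1-\sigma}$. It also contains the policies $\pi_A$ and $\pi_B$ that always play $A$ and always play $B$.

**Item 1.** By (6), for every $\mathbf w\in\Delta^{m-1}$, one of $A$ and $B$ has weighted reward at least 1. All other weighted rewards are below $\varepsilon$. So $\pi_A$ or $\pi_B$ is optimal for $\mathbf w$, and the portfolio is complete. The return of a member is $T\tilde{\mathbf v}_A$, or $T\tilde{\mathbf v}_B$, or the sum of at most one $\tilde{\mathbf v}_i$ and of stopping rewards. Its utility is at most $\varepsilon T$.

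**Item 2.** The stopping reward is dominated by the average of $A$ and $B$, so no trajectory has utility above $Tu^*$. Switching among the policies $\pi_{i,\sigma}$ realises every sequence of the actions $1,\dots,K$. Rounding an optimal mixture gives $Tu^*-O(1)$.

**Item 3.** Every trajectory collects exactly $T$ rewards. We may therefore undo the normalisation and work with the vectors $\mathbf v_i$ and a stopping reward of $\mathbf 0$.

Suppose that the ESR rule has so far made the same choices as the SER rule. Let $\mathbf S$ be the accumulated return, with parameters $h$ and $d$ as in (5). Let $s_\sigma$ be the current state and let $k\ge1$ steps remain. The members are evaluated as follows.

- The policy $\pi_{i,\sigma}$ has value $u(\mathbf S+\mathbf v_i)$. By Step 4 of Appendix A.2, these values have a unique maximiser, which is the SER choice, and the maximum exceeds $h$.
- The policy $\pi_{i,1-\sigma}$ has value $u(\mathbf S)\le h$.
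- Let $\alpha_A>0$ be the left endpoint of the interval of $A$, which is the rightmost interval. If the SER choice is not $A$, then $d\le\alpha_A$. The value of $\pi_A$ is then at most $\mathbf w^1\cdot(\mathbf S+k\mathbf v_A)=h+d-k\alpha_A\le h$.
- Let $\beta_B<0$ be the right endpoint of the interval of $B$, which is the leftmost interval. If the SER choice is not $B$, then $d\ge\beta_B$. The value of $\pi_B$ is then at most $\mathbf w^2\cdot(\mathbf S+k\mathbf v_B)=h-d+k\beta_B\le h$.

Every best member thus prescribes the SER choice. By induction, the two rules make the same $T$ choices. In the normalised problem, the ESR rule therefore obtains $u(\mathbf S_T)=TU_T$. ∎
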